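# Near-Optimal Control of Inventory Networks from Logarithmically Many Samples of Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

Levi, Roundy and Shmoys showed that a single item can be controlled to within a factor $1+\epsilon$ of optimal, using a number of demand samples that does not depend on the demand distributions. Their proof rests on two properties of the cost: bounded derivatives and a piecewise linear lower bound. We prove that these two properties suffice for multistage convex programs of any dimension, and that the number of samples is only logarithmic in the dimension. The error is purely relative. We need no bound on the demands, their variance or the decisions, and no estimate of their scale.

The result covers distribution, assembly and transshipment networks with lead times and shared capacities. Demands may be arbitrarily correlated across items and locations. Suppose that stock can be scrapped and orders turned away, and that cost ratios, lead times and bills of materials are bounded. Then $O(\log n)$ sample paths suffice, at any fixed accuracy, for a network of size $n$ and any horizon. The algorithm is then also a polynomial-time approximation scheme. For large backlogging networks over $T$ periods in which each customer class has its own stock, $\Theta(T^2\epsilon^{-2}\log n)$ paths are necessary and sufficient. Finally, for jointly convex costs and scalar demands, we characterize the multistage models that admit a distribution-free guarantee.

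*Key words:* inventory networks; sampling; relative error; multistage stochastic programming; nonparametric

*MSC subject classification:* Primary 90B05; secondary 90C15, 62G99

---

## 1. Introduction

In this paper, we study how much data is needed to run an inventory network when the demand distributions are unknown. Levi, Roundy and Shmoys [14] treated one item at one location. They computed from samples a policy whose expected cost is, with probability $1-\delta$, at most $1+\epsilon$ times the optimum. One sample size serves for all demand distributions. They also proved a multidimensional form of their key lemma and predicted that it would yield guarantees for other stochastic dynamic programs. Their algorithm, however, preserves convexity by placing each base-stock level above a minimizer, which is a one-dimensional device.

We first consider a general convex model with $T$ periods and $n$ decision variables per period. The cost is at least the $\ell_1$ distance from the decisions to a plan that may depend on all the demands, and its partial derivatives are bounded by $\lambda$. Each term of the cost links periods at most $w$ apart, where $w=T$ is allowed. We show (Theorem 3.1) that
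$$
O\left(\frac{\lambda^2}{\epsilon^2}\,\log\frac2\delta\,\Big[\log 2n+\lambda\log(2\lambda w)\log\frac{2\lambda}{\epsilon\delta}\Big]\right) \tag{1}
$$
sample paths suffice for every distribution. If the periods are identically distributed, each path can be replaced by $w$ observations from a single history. Under a further condition, typical of inventory models, the bracket becomes a single logarithm.

We then show that a broad class of inventory networks has this form (Theorem 4.1). Let $\varrho$ be the ratio between the largest unit cost and the smallest holding, backlogging or premium cost. For bounded bills of materials we obtain $\lambda=O(\varrho T)$, and $\lambda=O(\varrho)$ if stock can be scrapped and orders turned away. For example, a warehouse with $n$ retailers and backlogging needs $O(\varrho^2T^2\epsilon^{-2}\log(nT\varrho/\epsilon))$ paths at constant confidence. For large networks of our class this order is optimal in $\varrho$, $T$, $\epsilon$ and $n$ simultaneously (Theorem 5.1).

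The main difficulty is that the problem has no known scale. The optimal cost cannot be estimated, since most of it may come from events that never appear in the data. Yet the policy must respond well when such an event does occur, and the size of the right response depends on the history. We construct from the samples a radius for every history, including unobserved ones, within which a near-optimal decision lies. The radii may be far too large, but they enter the sample size only through a logarithm.

Last, we ask what happens without the two properties. For scalar demands and jointly convex costs, a distribution-free guarantee exists exactly when one can hedge a *known* distribution against rare unknown events. The sample size and the reciprocal of the tolerable probability are polynomially related (Theorem 6.1).

Our models have divisible goods, observed demands and no fixed ordering costs. The running time is exponential in the number of samples, so we claim polynomial time only for fixed $\lambda$, $w$, $\epsilon$ and $\delta$.

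We now turn to earlier work. For one item, the relative-error bound of [14] is of order $T^5$ samples per period, up to logarithms. The bound of Cheung and Simchi-Levi [7], which allows capacities, is of order $T^6$. Both models are special cases of our networks. Relative guarantees have also been developed for the newsvendor [13], serial systems [23] and appointment scheduling [3]. For a class of stochastic linear programs, Shmoys and Swamy [19, 20] obtain bounds that are polynomial in the dimension and exponential in the number of stages. Xie, Ma and Xin [21] and Qin, Simchi-Levi and Zhu [18] determine sharp rates for one item, with additive error and bounded demand. We know of no earlier distribution-free relative guarantee for multiperiod networks with a sample size sublinear in their size.

Our last algorithmic step is a first-order method in the space of policies, evaluated recursively at the histories that occur. This idea is due to Zhang and Jaillet [22] and to Cetin, Chen and Goldberg [6], who prove additive guarantees on bounded domains. The update is a betting form of exponentiated gradient [11, 17]. We claim neither idea as new. Adaptation to an unknown scale in one-stage problems is studied in [5, 12]. We avoid sample average approximation, which for general convex costs can need a number of samples linear in the dimension [8]. The closest precedent for Theorem 6.1 is the characterization by Areces and Duchi [2] of one-stage convex problems that are solvable with additive error under every distribution.

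Section 2 defines the general model, and Section 3 presents the algorithm and its analysis. Section 4 treats inventory networks, Section 5 proves the lower bound, and Section 6 gives the characterization.

## 2. Multistage Convex Model

In period $t=1,\dots,T$ we observe a random element $\xi_t$ of a standard Borel space and then choose $x_t\in\mathbb R^n$. The $\xi_t$ are independent, with unknown distributions. A constant $\xi_1$ models a decision made before any observation.

A *policy* is a sequence of measurable functions $x_t(\xi)$, where $x_t$ depends only on $\xi_{\le t}=(\xi_1,\dots,\xi_t)$. Its expected cost is $C(x)=E[F(x(\xi),\xi)]$, where $F$ is known. Let $\mathrm{OPT}=\inf_x C(x)$. We assume that $\mathrm{OPT}<\infty$, since otherwise there is nothing to prove. We write $|\cdot|$ for the $\ell_1$ norm and $\|x\|=E|x(\xi)|$.

**Definition 2.1** *Let $\lambda\ge1$ and let $w\ge1$ be an integer. The cost is* $(\lambda,w)$-anchored *if $F=\sum_k f_k$ is a finite sum of finite, nonnegative, measurable functions, convex in $x$, with the following properties.*

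*(i) Each $f_k$ involves $(x_t,\xi_t)$ only for $t$ in a set $\mathcal T_k$ of periods, any two of which are at most $w$ apart.*

*(ii) Each $f_k$ is $\lambda_{ki}$-Lipschitz in coordinate $i$ of $x$, and $\sum_k\lambda_{ki}\le\lambda$ for every $i$.*

*(iii) There are known measurable functions $a_t(\xi)$, depending only on $\xi_{\le t+w}$, such that for all $x$, $\xi$ and all sets $B$ of periods,*
$$
\sum_{t\in B}|x_t-a_t(\xi)|\le\sum_{k:\,\mathcal T_k\cap B\ne\emptyset}f_k(x,\xi). \tag{2}
$$

With one term and $w=T$, the definition says only that $F$ is convex, has partial derivatives bounded by $\lambda$, and satisfies $F(x,\xi)\ge|x-a(\xi)|$. These are the $\ell_1$ forms of the properties used in [14]. The *anchor* $a$ need not be a policy. In the newsvendor problem it is the demand itself.

An optimal policy $x^*$ exists. Indeed, (2) gives
$$
\|x-y\|\le C(x)+C(y) \tag{3}
$$
for all policies $x,y$. After subtracting its first element, a minimizing sequence is therefore bounded in $L^1$. By Komlós's theorem, the Cesàro means of a subsequence converge almost surely. The limit is optimal by convexity and Fatou's lemma.

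A *sample* is an independent copy $\zeta$ of the path $\xi$. The symbol $E$ averages over the operating path $\xi$ with the samples fixed, and $E_S$ averages over the samples. We use samples through the *splice*
$$
\xi\oplus_t\zeta=(\xi_1,\dots,\xi_t,\zeta_{t+1},\dots,\zeta_T).
$$

**Fact 2.1** *Given $\xi_{\le t}$, the path $\xi$ and its splices at $t$ with distinct samples are independent and identically distributed. The period-$t$ decision of a policy is the same on all of them.*

## 3. Sampling-Based Policies

**An overview of the algorithm and its analysis.** The algorithm has three steps, each with fresh samples. The first finds a *center*, a policy within distance $9\,\mathrm{OPT}$ of $x^*$. The second finds radii around the center. The third runs a first-order method whose initial scales are given by the radii. Until Section 3.4 we fix $0<\epsilon\le1$ and $0<\delta\le1/4$. The first two steps produce the following object.

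**Definition 3.1** *Let $\Gamma\ge1$. A* $\Gamma$-frame *is a policy $c$, together with nonnegative functions $r_t(\xi_{\le t})$, such that $E\sum_t r_t\le\Gamma\,\mathrm{OPT}$ and some policy $y$ satisfies*
$$
|y_t-c_t|\le r_t\ \text{ for all }t,\qquad \|y-c\|\le9\,\mathrm{OPT},\qquad C(y)\le(1+\epsilon)\mathrm{OPT}.
$$

The algorithm will know $c$, $r$ and $\Gamma$, but neither $y$ nor $\mathrm{OPT}$.

### 3.1 The Center

Let $m=\lceil\log_2(1/\delta)\rceil$ and take $2m+1$ samples $\zeta^l$. Let $c_t(\xi)$ be the coordinatewise median of the vectors $a_t(\xi\oplus_t\zeta^l)$.

**Lemma 3.1** *For any fixed optimal policy $x^*$, we have $\|x^*-c\|\le9\,\mathrm{OPT}$ with probability at least $1-\delta$.*

*Proof.* For a coordinate $i$ of period $t$, let $\sigma_i=E[\,|x_i^*-a_i|\mid\xi_{\le t}]$. By (2), $\sum_iE\sigma_i\le\mathrm{OPT}$.

Fix $\xi_{\le t}$. If $|c_i-x_i^*|>s\sigma_i$, then at least $m+1$ of the sampled values are farther than $s\sigma_i$ from $x_i^*$. By Fact 2.1 and Markov's inequality, this has probability at most $\binom{2m+1}{m+1}s^{-m-1}\le4^ms^{-m-1}$. Integrating over $s\ge8$ gives
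$$
E_S\big(|c_i-x_i^*|-8\sigma_i\big)^+\le2^{-m}\sigma_i\le\delta\sigma_i .
$$
Hence $E_S(\|c-x^*\|-8\,\mathrm{OPT})^+\le\delta\,\mathrm{OPT}$, and Markov's inequality completes the proof. □

### 3.2 The Radii

Fix a center with $\|x^*-c\|\le9\,\mathrm{OPT}$. Then $C(c)\le10\lambda\,\mathrm{OPT}$. Let
$$
Z_t(\xi)=\sum_{k:\,t\in\mathcal T_k}f_k(c(\xi),\xi)
$$
be the part of its cost that involves period $t$.

A large departure from the center can pay off because $Z_t$ is large, or because the policy makes a large departure in a nearby period. The following recursion accounts for both. Put $M=\lceil6\lambda\rceil$ and $J=\lceil6\lambda\ln(9\lambda/(\epsilon\delta))\rceil$, and start from $r^0=0$. For $j=0,\dots,J-1$, take $M$ fresh samples $\zeta^{j,l}$ and define
$$
H_t^j(\xi)=Z_t(\xi)+\lambda\sum_{|s-t|\le w}r_s^j(\xi),\qquad
r_t^{j+1}(\xi)=4\max_{l\le M}H_t^j(\xi\oplus_t\zeta^{j,l}). \tag{4}
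$$
Each $r_t^j$ depends only on $\xi_{\le t}$, and $r_t^{j+1}\ge r_t^j$. The next lemma is the central step. Its proof shows that each round shrinks the part of $x^*$ outside the radii by a fixed fraction.

**Lemma 3.2** *With probability at least $1-2\delta$, the pair $(c,r^J)$ is a $\Gamma$-frame for $\Gamma=(600\lambda^2w)^J/\delta$.*

*Proof.* Let $u=x^*-c$, and define
$$
A_j(\xi)=\{t:|u_t|>r_t^j\},\qquad \mu_j=E\sum_{t\in A_j}|u_t|.
$$
Let $y_t^j=c_t$ for $t\in A_j$, and $y_t^j=x_t^*$ otherwise. This is a policy, since $\xi_{\le t}$ determines whether $t\in A_j$. It satisfies
$$
|y_t^j-c_t|\le r_t^j,\qquad\|y^j-c\|\le9\,\mathrm{OPT},\qquad C(y^j)\le\mathrm{OPT}+\lambda\mu_j. \tag{5}
$$

Fix the samples and a path $\xi$. Let
$$
B=\{t\in A_{j+1}:4H_t^j(\xi)\le r_t^{j+1}(\xi)\},\qquad U=\sum_{t\in B}|u_t|.
$$
Then $B\subseteq A_j$ and $\sum_{t\in B}H_t^j\le U/4$. Let $F_B$ be the sum of the terms $f_k$ with $\mathcal T_k\cap B\neq\emptyset$. By (5) and the Lipschitz bounds, the terms that involve period $t$ sum to at most $H_t^j$, both at $y^j$ and at $c$. Hence
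$$
F_B(y^j)\le U/4,\qquad F_B(c)\le U/4.
$$
Applying (2) to $x^*$ and to $c$ gives $U\le F_B(x^*)+F_B(c)$. Therefore $F_B(y^j)-F_B(x^*)\le-U/2$.

The remaining terms involve no period of $B$. In passing from $x^*$ to $y^j$ they increase by at most $\lambda\sum_{t\in A_j\setminus B}|u_t|$. Taking expectations and using the optimality of $x^*$, we get
$$
0\le C(y^j)-C(x^*)\le\lambda(\mu_j-EU)-\tfrac12EU .
$$
Thus $EU\le(1-\frac1{3\lambda})\mu_j$.

If $t\in A_{j+1}\setminus B$, then $t\in A_j$ and $H_t^j(\xi)$ exceeds all $M$ sampled values in (4). Condition on $\xi_{\le t}$ and on the samples of the earlier rounds. This fixes $u_t$, the event $t\in A_j$ and the function $H_t^j$. By Fact 2.1, $H_t^j(\xi)$ exceeds all $M$ values with probability at most $1/(M+1)$. It follows that
$$
E_S\mu_{j+1}\le\Big(1-\frac1{3\lambda}+\frac1{M+1}\Big)E_S\mu_j\le\Big(1-\frac1{6\lambda}\Big)E_S\mu_j .
$$
Since $\mu_0\le9\,\mathrm{OPT}$, we have $\lambda E_S\mu_J\le\epsilon\delta\,\mathrm{OPT}$. By (5) and Markov's inequality, $y^J$ meets the requirements of Definition 3.1 with probability at least $1-\delta$.

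Finally, let $R_j=E\sum_tr_t^j$. Bounding the maximum in (4) by a sum gives
$$
E_SR_{j+1}\le4M\big[(w+1)C(c)+\lambda(2w+1)E_SR_j\big].
$$
Since $M\le7\lambda$, this implies $E_SR_{j+1}+\mathrm{OPT}\le600\lambda^2w\,(E_SR_j+\mathrm{OPT})$. Hence $R_J\le\Gamma\,\mathrm{OPT}$ with probability at least $1-\delta$. □

In many inventory models, demand enters the cost additively and all of its variability is costly. Much smaller radii are then available. Suppose that $\xi_t$ is a real vector, and that for a known $\kappa\ge1$,
$$
|F(x,\xi)-F(x,\zeta)|\le\lambda|\xi-\zeta|\ \text{ for all }x,\xi,\zeta,\qquad E_SE|\xi-\zeta|\le\kappa\,\mathrm{OPT}. \tag{6}
$$
In the second inequality $\zeta$ is a sample. Define the value functions by $U_T=F$ and
$$
V_t(x_{<t},\xi_{\le t})=\inf_{x_t}U_t(x_{\le t},\xi_{\le t}),\qquad U_{t-1}(x_{<t},\xi_{<t})=E_{\xi_t}V_t(x_{<t},\xi_{\le t}). \tag{7}
$$
By (6) and independence, these functions are finite and $\lambda$-Lipschitz in all arguments. By (2), $U_t$ is coercive in $x_t$. In this case we take $x^*$ to select a minimizer in (7) measurably at every history.

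Take samples $\zeta,\zeta^1,\dots,\zeta^{M'}$, where $M'=\lceil5\lambda\ln(1/\delta)\rceil$. Put $\ell=\max_l|\zeta^l-\zeta|$, $\hat a=a(\zeta)$ and $b=2F(\hat a,\zeta)+4\lambda T\ell$. Define
$$
r_t(\xi)=|c_t(\xi)-\hat a_t|+b+5\lambda\sum_{s\le t}|\xi_s-\zeta_s|. \tag{8}
$$

**Lemma 3.3** *Under (6), with probability at least $1-2\delta$, the radii (8) give a $\Gamma$-frame for $\Gamma=35\lambda\kappa T^2M'/\delta$.*

*Proof.* Except with probability $(1-\frac1{5\lambda})^{M'}\le\delta$, the samples satisfy $\Pr_\xi(|\xi-\zeta|>\ell)\le\frac1{5\lambda}$. Assume this, and let $\eta_t=\Pr_\xi(|\xi_t-\zeta_t|>\ell)$. Independence gives $\prod_t(1-\eta_t)\ge1-\frac1{5\lambda}$, so $\sum_t\eta_t\le\frac1{4\lambda}$.

Fix any path $\xi$, and let $x=x^*(\xi)$ and $d=|x-\hat a|+|\xi-\zeta|$. Define
$$
\Delta_t=U_t(x_{\le t},\xi_{\le t})-U_t(\hat a_{\le t},\zeta_{\le t}),\qquad
\psi_t(s)=V_t(x_{<t},\xi_{<t},s)-V_t(\hat a_{<t},\zeta_{<t},s).
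$$
The function $\psi_t$ is $2\lambda$-Lipschitz and bounded in absolute value by $\lambda d$. Its mean under the law of $\xi_t$ is $\Delta_{t-1}$. Hence
$$
\psi_t(\zeta_t)\le\Delta_{t-1}+2\lambda\ell+2\lambda d\eta_t.
$$
Since $x_t$ attains the infimum in (7), we also have $\Delta_t\le\psi_t(\zeta_t)+\lambda|\xi_t-\zeta_t|$. Summing over $t$ and using $\Delta_0=0$ gives
$$
F(x,\xi)-F(\hat a,\zeta)\le\lambda|\xi-\zeta|+2\lambda T\ell+d/2 .
$$
By (2) and (6), $|x-\hat a|\le F(x,\zeta)\le F(x,\xi)+\lambda|\xi-\zeta|$. Combining the last two inequalities,
$$
|x^*(\xi)-\hat a|\le b+5\lambda|\xi-\zeta|. \tag{9}
$$
Applying (9) to the path $\xi\oplus_t\zeta$ shows that $|x_t^*-c_t|\le r_t$. We may therefore take $y=x^*$.

Let $b'=b+5\lambda E|\xi-\zeta|$. By (8) and (9), $E\sum_tr_t\le9\,\mathrm{OPT}+(T+1)b'$. Moreover, $E_SF(\hat a,\zeta)\le(1+\lambda)\mathrm{OPT}$ and $E_S\ell\le M'\kappa\,\mathrm{OPT}$. Thus $E_Sb'\le13\lambda\kappa TM'\,\mathrm{OPT}$, and Markov's inequality completes the proof. □

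### 3.3 Descent from a Frame

Fix a $\Gamma$-frame, and set
$$
\theta=\frac{\epsilon}{20\lambda\ln(1/\delta)},\qquad\Lambda=\ln\frac{4n\Gamma\lambda}{\theta},\qquad N=\Big\lceil\frac{10\lambda\Lambda}{\theta\epsilon}\Big\rceil .
$$
Let $g(x,\xi)$ be a sum of measurable subgradients of the $f_k$, each chosen as a function of the arguments of $f_k$. Then $|g_i|\le\lambda$.

Take samples $\zeta^0,\dots,\zeta^{N-1}$. For each coordinate $i$ of period $t$, put $\rho_i=r_t/(n\Gamma)$ and $S_i^0=0$. Define recursively the following functions of $\xi_{\le t}$:
$$
\begin{aligned}
W_i^j&=\rho_i\,\frac{\cosh(\theta S_i^j/\lambda)}{(\cosh\theta)^j},\\
x_i^j&=c_i-\frac{\tanh\theta}{\lambda}\,\tanh(\theta S_i^j/\lambda)\,W_i^j,\\
G_i^j(\xi)&=g_i\big(x^j(\xi\oplus_t\zeta^j),\ \xi\oplus_t\zeta^j\big),\qquad S_i^{j+1}=S_i^j+G_i^j .
\end{aligned} \tag{10}
$$
One sample thus updates the decisions at every history. The output is the policy $\bar x=\frac1N\sum_{j<N}x^j$.

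**Lemma 3.4** *With probability at least $1-\delta$, we have $C(\bar x)\le(1+9\epsilon)\mathrm{OPT}$.*

*Proof.* Let $y$ be the policy of Definition 3.1, and let $u=y-c$. If $\mathrm{OPT}=0$, then $r=0$ and $\bar x=c=y$ almost surely. Otherwise, measure all costs and distances in units of $\mathrm{OPT}$. All the expectations below are finite, since $W_i^j\le\rho_ie^{\theta j}$.

We begin with a deterministic inequality. By convexity, for $|v|\le1$,
$$
\cosh(s+\theta v)\le\cosh s\cosh\theta+v\sinh s\sinh\theta .
$$
Consequently,
$$
W_i^{j+1}\le W_i^j-G_i^j(x_i^j-c_i). \tag{11}
$$
For $j\le N$, let $s=\theta|S_i^j|/\lambda-N\theta^2/2-\Lambda$. Using $\cosh\theta\le e^{\theta^2/2}$ and $|u_i|\le n\Gamma\rho_i$, we get
$$
W_i^j\ge\tfrac12\rho_ie^{\Lambda+s}\ge2|u_i|(\lambda/\theta)s^+.
$$
Hence
$$
|u_iS_i^j|\le\tfrac12W_i^j+|u_i|\frac\lambda\theta\Big(\frac{N\theta^2}2+\Lambda\Big)\le\tfrac12W_i^j+\frac{\epsilon N}8|u_i|. \tag{12}
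$$
Put $\Phi_j=E\sum_iW_i^j$ and $X_j=E\sum_iG_i^j(x_i^j-y_i)$. Since $\Phi_0\le1\le\epsilon N/8$ and $\|u\|\le9$, inequalities (11) and (12) give
$$
\sum_{l<j}X_l+\tfrac12\Phi_j\le\tfrac54\epsilon N\qquad(j\le N). \tag{13}
$$

Next let $e_j=C(x^j)-1\ge0$. Let $\bar X_j$ be the mean of $X_j$ given $\zeta^0,\dots,\zeta^{j-1}$. These samples determine the policy $x^j$. By Fact 2.1 and convexity,
$$
\bar X_j=E\big\langle g(x^j(\xi),\xi),\,x^j(\xi)-y(\xi)\big\rangle\ge C(x^j)-C(y)\ge e_j-\epsilon. \tag{14}
$$
Also $|X_j|\le b_j:=\lambda\|x^j-y\|$. From (10) and from (3), respectively,
$$
b_j\le\theta\Phi_j+9\lambda,\qquad b_j\le\lambda(e_j+3). \tag{15}
$$

Let $\tau=1/(10\lambda\theta N)$. By Hoeffding's lemma,
$$
\exp\Big(\tau\sum_{l<j}(\bar X_l-X_l)-\frac{\tau^2}2\sum_{l<j}b_l^2\Big)
$$
is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$, for all $j\le N$,
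$$
\sum_{l<j}(\bar X_l-X_l)\le\frac\tau2\sum_{l<j}b_l^2+\frac{\epsilon N}2. \tag{16}
$$

On this event we prove by induction on $j$ that $\sum_{l<j}e_l+\Phi_j\le9\epsilon N$. Suppose this holds for all indices below $j$. Since $9\lambda\le\theta\epsilon N$, the first bound in (15) gives $b_l\le10\theta\epsilon N$ for $l<j$. Multiplying by the second bound gives $\frac\tau2b_l^2\le\frac\epsilon2(e_l+3)$. Now (13), (14) and (16) imply
$$
\sum_{l<j}e_l+\tfrac12\Phi_j\le\tfrac12\sum_{l<j}e_l+\Big(1+\tfrac54+\tfrac32+\tfrac12\Big)\epsilon N,
$$
which proves the claim for $j$. Finally, convexity gives $C(\bar x)\le1+\frac1N\sum_{l<N}e_l\le1+9\epsilon$. □

### 3.4 An Algorithm

Given an accuracy $\epsilon$ and a confidence level $1-\delta$, run the three steps with parameters $\epsilon/9$ and $\delta/4$. That is, form the center, form the radii (4), and return the average of the policies (10).

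**Theorem 3.1** *Let $F$ be $(\lambda,w)$-anchored, $0<\epsilon\le1$ and $0<\delta<1$. The algorithm uses a number $\mathcal N$ of sample paths bounded by (1). For all distributions of $\xi_1,\dots,\xi_T$, with probability at least $1-\delta$, its policy has expected cost at most $(1+\epsilon)\mathrm{OPT}$. Moreover:*

*(i) If the $\xi_t$ are identically distributed, $w\mathcal N$ single-period observations suffice in total.*

*(ii) For fixed $\lambda,w,\epsilon,\delta$, each decision is computed with a number of operations that is polynomial in $n$ and independent of $T$. An operation is an arithmetic step, an exponential, or an evaluation of $a_t$, of the terms involving one period, or of their subgradients.*

*(iii) If (6) holds and the radii (8) are used instead, then*
$$
\mathcal N=O\Big(\frac{\lambda^2}{\epsilon^2}\log\frac2\delta\,\log\frac{2nT\lambda\kappa}{\epsilon\delta}\Big).
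$$

*Proof.* The guarantee follows from Lemmas 3.1, 3.2 and 3.4, each applied conditionally on the earlier samples. The number of samples is $2m+1+JM+N$. Substituting $\ln\Gamma=J\ln(600\lambda^2w)+\ln(4/\delta)$ gives (1). Using Lemma 3.3 in place of Lemma 3.2 gives (iii).

For (i), observe that the center, (4) and (10) read a splice at $t$ only up to period $t+w$. Let a sample be a block of $w$ observations, and let $\oplus_t$ append this block to $\xi_{\le t}$. Fact 2.1 then holds for the coordinates that are read. The three lemmas use that fact for one $t$ at a time and then add expectations, so their proofs are unchanged.

For (ii), evaluate the definitions recursively at the observed history. The numbers $m$, $M$ and $J$ are constants, so $c_t$ and $r_t$ take $O(n)$ operations. The value $x_t^j$ requires, for each $l<j$, at most $2w+1$ decisions of the policy $x^l$. By induction it takes at most $(2w+2)^j$ recursive calls. Since $N=O(\log2n)$, the total is polynomial in $n$. □

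We note that, apart from (i) and (iii), independence across periods was used only through Fact 2.1. The theorem therefore holds for any process that can be simulated conditionally on its observed past. A sample is then a random seed, and $\xi\oplus_t\zeta$ is the simulated continuation of $\xi_{\le t}$. This includes the Markov-modulated demand proposed in [14], when the state is observed. There a sample consists of one transition, with its demand, from each period and state.

## 4. Inventory Networks

### 4.1 The Model

We describe a network by *buffers* and *activities*, in the manner of [9]. Let $n$ be their total number. A *stock buffer* holds one item at one location. An *order buffer* holds the waiting orders of one customer class.

One unit of activity $k$ immediately removes $A_{ik}\in\{0,1,2,\dots\}$ units from buffer $i$. Let $A_k=\sum_iA_{ik}$. The activity either has no output, or adds one unit to a stock buffer $o(k)$ after $L_k\ge1$ periods. Purchasing, shipping, assembling, serving an order, scrapping stock and turning an order away are all activities.

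In period $t$, a demand vector $D_t\ge0$ is added to the buffers. Deterministic components can represent initial stock. The vectors $D_t$ are independent across periods and otherwise arbitrary. After seeing $D_t$, we choose activity levels $q_t$ in a nonempty closed convex set $Q_t$ of nonnegative vectors. This set is closed under decreasing coordinates toward zero, and it excludes deliveries after period $T$.

Let $\mathrm{in}_t(q)$ be the vector of deliveries in period $t$. Starting from $I_0=0$, the buffer levels must satisfy
$$
I_t=I_{t-1}+D_t+\mathrm{in}_t(q)-Aq_t\ge0. \tag{17}
$$
The cost is $\sum_t(h_t\cdot I_t+p_t\cdot q_t)$.

Each buffer has one designated *regular* activity. For a stock buffer, it delivers to that buffer and consumes only stock, if anything. For an order buffer, it removes one order of that class together with some stock, and has no output. We make three assumptions, with parameters $\varrho,\beta,L\ge1$.

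1. Holding costs, backlogging costs and the unit costs of nonregular activities lie in $[1,\varrho]$. The unit costs of regular activities lie in $[0,\varrho]$.
2. The regular activities form no cycle. Supplying one unit or serving one order just in time, by regular activities alone, takes at most $\beta$ units of activity and starts at most $L$ periods ahead. Also, every $L_k\le L$.
3. Along every *route*, meaning a sequence of activities each of which consumes the output of the preceding one, $\sum_k(A_k-1)^+\le\beta-1$.

Regular activities may be free, so the relative guarantee does not rely on a large unavoidable purchasing cost. A warehouse with any number of retailers has $\beta=3$, even with transshipment, substitution and second suppliers. An assemble-to-order system with at most $s$ component units per product has $\beta=s+1$. The model of [14] has one buffer of each kind, with periods shifted by one.

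The network *allows disposal* if every buffer has an uncapacitated activity that simply removes one unit from it. The network is *dedicated* if only order buffers receive random demand and each order buffer has a stock buffer of its own. The latter means that its regular activity removes one unit from that stock buffer, and no other regular activity removes any. Put
$$
\pi=\begin{cases}\beta\varrho&\text{if the network allows disposal,}\\ \beta\varrho T&\text{otherwise.}\end{cases}
$$

### 4.2 Reduction to the Convex Model

A *plan* consists of vectors $x_t=(q_t,I_t)$ that need not satisfy (17). Let $\mathcal X_t$ be the set of pairs with $q_t\in Q_t$ and $I_t\ge0$. The *residual* of a plan is
$$
e_t=I_t-I_{t-1}-D_t-\mathrm{in}_t(q)+Aq_t .
$$

**Lemma 4.1** *A plan with $x_t\in\mathcal X_t$ can be converted, period by period, into feasible activity levels of total cost at most $\sum_t(h_t\cdot I_t+p_t\cdot q_t+\pi|e_t|)$.*

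*Proof.* We maintain usable levels $0\le U_t\le I_t$, with $U_0=0$. All other units are set aside and never used.

In period $t$, let $Y_t\ge0$ be $U_{t-1}+D_t$ plus the actual deliveries. Start from $q_t$ and visit the buffers in turn. If the current levels would remove more than $Y_{it}$ from buffer $i$, reduce activities that use $i$ until they remove exactly $Y_{it}$. Let $d_{it}$ be the reduction in the consumption of $i$ made at this visit. Execute the resulting levels $q_t-v_t\in Q_t$. Put $U_t=\min\{I_t,\,Y_t-A(q_t-v_t)\}$ and set the remainder aside.

Let $s_t=I_t-U_t$ and
$$
\sigma_t=I_t+Aq_t-Y_t=e_t+s_{t-1}+\mathrm{in}_t(v).
$$
Then $s_t=(\sigma_t-Av_t)^+$, and the amount set aside is $(Av_t-\sigma_t)^+$. Since $d_t\le Av_t$ and $d_t\le\sigma_t^+$, we have
$$
s_t+d_t\le e_t^++s_{t-1}+\mathrm{in}_t(v),\qquad (Av_t-\sigma_t)^+\le Av_t-d_t+e_t^-. \tag{18}
$$

Let $\phi_i\in[0,\beta-1]$ be the largest value of $\sum_k(A_k-1)$ over routes whose first activity consumes from $i$, or $0$ if there is no such route. If $A_{ik}\ge1$, then $\phi_i\ge A_k-1+\phi_{o(k)}$, where the last term is $0$ if $k$ has no output.

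Reducing activity $k$ by one unit at the visit to $i$ adds at least $1$ to $d_{it}$. It adds at most $A_k-1$ to $|Av_t-d_t|$, and it cancels one unit of delivery to $o(k)$ if there is an output. Therefore
$$
\sum_t|Av_t-d_t|\le\sum_t\phi\cdot\big(d_t-\mathrm{in}_t(v)\big)\le\sum_t\phi\cdot e_t^+,
$$
where the last step sums the first inequality of (18).

By the second inequality of (18), at most $\beta\sum_t|e_t|$ units are set aside. Each costs at most $\varrho T$ to keep, or at most $\varrho$ to dispose of. All other costs are at most those of the plan. □

For arbitrary real vectors $x_t=(q_t,I_t)$, define $F=\sum_tf_t$ by
$$
f_t=3\beta^2\Big[\sum_ih_{it}|I_{it}|+\sum_kp_{kt}|q_{kt}|+\pi|e_t|+3\beta\pi\,\mathrm{dist}(x_t,\mathcal X_t)\Big], \tag{19}
$$
where the distance is in $\ell_1$.

**Lemma 4.2** *(a) The optimal value for $F$ is $3\beta^2$ times that of the network. Any policy $x$ for $F$ yields a feasible network policy of expected cost at most $C(x)/(3\beta^2)$.*

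*(b) The cost $F$ is $(18\beta^3\pi,\,2L)$-anchored.*

*(c) If the network is dedicated, then (6) holds with $\kappa=1$.*

*Proof.* Consider the first three summands in the bracket. Summed over $t$, their Lipschitz constants in any one coordinate are at most $\varrho+(\beta+1)\pi\le3\beta\pi$. Replacing each $x_t$ by a nearest point of $\mathcal X_t$ therefore does not increase $F$, and Lemma 4.1 then applies. Conversely, feasible policies incur no penalties. This proves (a), and it also gives the Lipschitz bound in (b).

For the rest of (b), assign to $f_t$ the periods within distance $L$ of $t$. Call the level $q_{kt}$ of a regular activity *late* if it would deliver after $T$. Solve each residual equation for the regular activity of its buffer. For an order buffer $j$, and for a stock buffer $i$ with $t>L_{k(i)}$, this gives
$$
q_{k(j),t}=D_{jt}+z_{jt},\qquad q_{k(i),\,t-L_{k(i)}}=\sum_{k\text{ regular}}A_{ik}q_{kt}-D_{it}+z_{it}.
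$$
Here $k(\cdot)$ denotes the regular activity. Writing $q'$ for the nonregular levels, we have
$$
|z_t|\le|I_t|+|I_{t-1}|+|e_t|+\beta|q_t'|+|\mathrm{in}_t(q')| .
$$

Let $a(D)$ solve these equations with $z=0$, and with buffer levels, nonregular levels and late levels equal to zero. This is the just-in-time plan, and $a_t$ depends only on $D_{\le t+L}$. By assumption 2, one unit of $z_t$ or of a late level in period $t$ changes the regular levels by at most $\beta$ in total. These changes occur in periods $t-L,\dots,t$. Hence, for every set $B$ of periods,
$$
\sum_{t\in B}|x_t-a_t|\le\sum_{t:\,\mathrm{dist}(t,B)\le L}\Big[(1+2\beta)|I_t|+(1+\beta+\beta^2)|q_t'|+\beta|e_t|+\beta|q_t^{\rm late}|\Big].
$$
We have $|q_t^{\rm late}|\le\mathrm{dist}(x_t,\mathcal X_t)$. By assumption 1, each bracket is therefore at most $f_t$, which proves (2).

For (c), the Lipschitz bound in $D$ is clear from (19). Under any feasible policy, subtract equation (17) for the dedicated stock buffer of class $j$ from the equation for its order buffer. The regular service cancels, and the deliveries were decided before period $t$. Thus there is a vector $m_t$, determined by $D_{<t}$, such that
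$$
|D_t-m_t|\le|I_t|+\beta|q_t'|.
$$
For an independent copy $D_t'$, independence across periods gives $E|D_t-D_t'|\le2E|D_t-m_t|$. Hence $E|D-D'|$ is at most $2\beta$ times the network optimum, which is at most $\mathrm{OPT}$. □

Theorem 3.1 and Lemma 4.2 give the following.

**Theorem 4.1** *Consider any network as above, with any demand distributions. A feasible policy that is $(1+\epsilon)$-optimal with probability at least $1-\delta$ can be computed from the number of sample paths in (1), with $\lambda=18\beta^3\pi$ and $w=2L$. In particular:*

*(i) If the network allows disposal and $\varrho,\beta,L,\epsilon,\delta$ are fixed, then $O(\log n)$ paths suffice for every $T$. With identically distributed demands, one history of $O(\log n)$ periods suffices. If the $Q_t$ are explicitly given polyhedra, each decision takes polynomially many real operations and solutions of linear programs.*

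*(ii) If the network is dedicated, then*
$$
O\Big(\frac{\beta^8\varrho^2T^2}{\epsilon^2}\log\frac2\delta\,\log\frac{2nT\beta\varrho}{\epsilon\delta}\Big)
$$
*paths suffice. The factor $T^2$ can be dropped if the network also allows disposal.*

## 5. A Lower Bound

We next show that, for bounded $\beta$, constant confidence and polynomially large $n$, both bounds in Theorem 4.1(ii) are tight. It follows that the term $\lambda^2\epsilon^{-2}\log n$ in (1) is also necessary.

**Theorem 5.1** *There is an absolute constant $K$ with the following property. Let $T\ge2$. Put $p=\varrho$ for networks that allow disposal, and $p=\varrho(T-1)$ for general networks. Suppose that $p\ge4$, $\epsilon\le10^{-4}$ and $n\ge(p/\epsilon)^K$. Then there is a dedicated network of that kind, with size at most $n$, $\beta=2$ and $L=1$, for which the following holds. Any algorithm that is $(1+\epsilon)$-optimal with probability at least $3/4$ under all demand distributions needs at least $p^2\ln n/(K\epsilon^2)$ sample paths.*

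*Proof.* The network has $m$ warehouses. They are stocked in period 1 only, free of charge, with quantities $x\ge0$ subject to the shared capacity $|x|\le1$.

The customer classes are indexed by a list of $O(m^2)$ sets $S$ of warehouses. We choose the list so that, for a uniformly random member $S$, the events $i\in S$ have probability $1/2$ and are four-wise independent [1]. Class $S$ can be served from any warehouse in $S$ at unit cost 1. Its dedicated buffer has zero supply capacity.

Warehouse stock costs 1 to hold for a period or to scrap. A waiting order costs $\varrho$ per period. In the version with disposal, it can also be turned away at cost $\varrho$. An unserved order therefore costs $p$ in both versions. The size of the network is $O(m^3)$, so we may take $m$ of order $n^{1/3}$.

Let $k=\lfloor p^2/(6000\epsilon)\rfloor$. Then $k\ge p^2$, and $m\ge16k^2$ if $K$ is large. An instance is a vector $v$ that equals $1/k$ on $k$ warehouses and zero elsewhere. Demand occurs only in period 2. One uniformly chosen class $S$ orders $(v(S)+G/p)^+$ units, where $v(S)=\sum_{i\in S}v_i$ and $G$ is an independent standard normal variable.

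Every purchased unit costs 1 under the best continuation. Since $x(S)\ge0$, the least expected cost after purchasing $x$ is
$$
C_v(x)=|x|+E\big(G+p(v(S)-x(S))\big)^+ .
$$
Write $E(G+z)^+=EG^++z/2+\chi(z)$. The function $\chi$ is even and convex, $\chi(0)=0$, and $\chi''$ is the normal density. Hence $\chi(z)\ge z^2/9$ for $|z|\le1$. We obtain
$$
C_v(x)=1+EG^++\Big(\frac p4-1\Big)(1-|x|)+E\chi\big(p(v(S)-x(S))\big).
$$
Thus $x=v$ is optimal, and the optimal cost is less than $3/2$.

Consider instances $v,v'$ whose supports share at most $k/2$ warehouses, and let $Y=p(v(S)-v'(S))/2$. Four-wise independence gives
$$
\frac{p^2}{16k}\le EY^2\le\frac{p^2}{8k},\qquad EY^4\le3(EY^2)^2.
$$
By the Paley–Zygmund inequality, $Y^2\ge p^2/(32k)$ with probability at least $1/12$. Since $\chi$ is even and convex, the excess costs of any $x$ in the two instances sum to at least
$$
2E\chi(Y)\ge\frac{p^2}{1728k}>3\epsilon .
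$$
No $x$ is therefore $(1+\epsilon)$-optimal for both instances. Randomizing $x$ does not help, because $C_v$ is convex.

A fraction at most $2^k(k/m)^{k/2}$ of all $k$-sets meet a given one in more than $k/2$ elements. Greedy selection thus yields at least $(m/4k)^{k/2}\ge m^{k/4}$ pairwise separated instances. A successful algorithm identifies the true one among them.

A sample path is a function of the pair $(S,\,v(S)+G/p)$. Its laws under two of these instances therefore have relative entropy at most $2EY^2\le p^2/(4k)$. With $N$ paths, Fano's inequality requires
$$
\frac{Np^2}{4k}+\ln2\ge\frac34\cdot\frac k4\ln m .
$$
Hence $N=\Omega(k^2\ln m/p^2)=\Omega(p^2\epsilon^{-2}\ln n)$. □

## 6. A General Criterion

Convexity and bounded derivatives alone do not give a distribution-free guarantee. Suppose that $x$ is chosen before $D$, and that the cost is $(x-D)^++(D-x-1)^+$. Let $D=1$ except on a very rare event. If the rare value is 0, only $x=0$ attains the optimal cost of zero. If it is 2, only $x=1$ does. No fixed number of samples distinguishes these cases. We now show that rare events are the only obstacle.

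In this section the $\xi_t=D_t\ge0$ are independent scalars. The cost $F(x,D)\in[0,\infty]$ is any Borel function that is *jointly* convex, so constraints are allowed. We do not assume Definition 2.1. Demand vectors with independent components can be revealed one component at a time. We write $C_P$ and $\mathrm{OPT}(P)$ to display the product distribution $P$.

**Definition 6.1** *The model is* $(\epsilon,\delta,\eta)$-hedgeable *if a measurable randomized rule maps every finitely supported product distribution $P$ to a policy $x$ with the following property. For every product distribution $Q$ with $Q_t\ge(1-\eta)P_t$ for all $t$, we have $C_Q(x)\le(1+\epsilon)\mathrm{OPT}(Q)$ with probability at least $1-\delta$.*

The distributions $Q_t$ are the contaminations of $P_t$ in the sense of Huber [10]. The rule is given $P$ exactly, so the definition involves no estimation.

**Theorem 6.1** *Let $0<\epsilon\le1$ and $0<\delta,\eta<1$.*

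*(i) Suppose that $N$ sample paths suffice for relative error $\epsilon$ with confidence $1-\delta$ under all distributions. Then the model is $(\epsilon,2\delta,1/(2NT))$-hedgeable.*

*(ii) Suppose that the model is $(\epsilon,\delta,\eta)$-hedgeable. Then relative error $3\epsilon$ with confidence $1-2\delta$ is attained under all distributions from a number of paths polynomial in $T$, $1/\epsilon$, $1/\eta$ and $\log(1/\delta)$. This number does not otherwise depend on $F$ or on its dimension.*

*Proof.* For (i), run the algorithm on samples simulated from $P$, and let $\eta=1/(2NT)$. The law of the samples under $Q$ is at least $(1-\eta)^{NT}\ge1/2$ times their law under $P$. The simulated run therefore fails for $Q$ with probability at most $2\delta$.

For (ii), let $P$ be the true distribution and put $\gamma=\epsilon/(2T)$. We use two batches of samples. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], polynomially large batches make all the estimates below valid with probability at least $1-\delta$.

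With the first batch, estimate each distribution function uniformly to within $\gamma\eta/32$. Fix $t$. Let $b_-$ be the smallest sample point for which $(-\infty,b_-]$ has empirical mass at least $\eta/8$, and define $b_+$ symmetrically. The *grid* consists of the sample points in $[b_-,b_+]$. Under $P_t$:

- each open interval between adjacent grid points has mass at most $\gamma\eta/16$;
- each of $(-\infty,b_-]$ and $[b_+,\infty)$ has mass at least $\eta/16$;
- the complement of $[b_-,b_+]$ has mass at most $\eta/2$.

Round a demand that lies between adjacent grid points randomly to one of them, preserving its mean, as in the Edmundson–Madansky bound [15]. Leave all other demands unchanged, and round independently across periods. Let $\tilde D_t$ be the result and $Q_t$ its law.

A half-line gains mass from at most one open interval. If it gains any, it contains $(-\infty,b_-]$ or $[b_+,\infty)$. Hence $Q_t(H)\le(1+\gamma)P_t(H)$ for every half-line $H$. For a convex function $\varphi\ge0$, each set $\{\varphi>s\}$ is the complement of an interval. Integrating over $s$ gives
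$$
\int\varphi\,dQ_t\le(1+\gamma)\int\varphi\,dP_t .
$$
The recursion (7) computes the optimal value for nonnegative Borel costs [4, Chapter 8]. Its functions are jointly convex and nonnegative. Backward induction therefore gives
$$
\mathrm{OPT}(Q)\le(1+\gamma)^T\mathrm{OPT}(P)\le(1+\epsilon)\mathrm{OPT}(P).
$$

Next, round the second batch. If the grid for period $t$ has $g$ points, estimate the $Q_t$-mass of each to within $\eta/(4g)$. Subtract $\eta/(4g)$ from each estimate and take the positive part. The resulting measure is at most $Q_t$ and has total mass at least $1-\eta$. Its normalization $\hat P_t$ thus satisfies $Q_t\ge(1-\eta)\hat P_t$.

Apply the hedging rule to $\hat P$. With probability at least $1-\delta$, it returns a policy $\tilde x$ with $C_Q(\tilde x)\le(1+\epsilon)\mathrm{OPT}(Q)$. Finally, put $x(D)=E[\tilde x(\tilde D)\mid D]$. This is a finite average with known weights, and $x_t$ depends only on $D_{\le t}$. Since $E[\tilde D\mid D]=D$, joint convexity gives
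$$
C_P(x)\le C_Q(\tilde x)\le(1+\epsilon)^2\mathrm{OPT}(P)\le(1+3\epsilon)\mathrm{OPT}(P).\qquad\square
$$
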